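# The Sample Complexity of Dynamic Risk Evaluation in Markov Systems with Bounded Error Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many simulated transitions and cost evaluations are needed to evaluate a Markov risk measure over $T$ stages, with accuracy $\varepsilon$, on an arbitrary Polish state space. The total cost is bounded. The transition risk mappings are law invariant, translation equivariant, and Lipschitz in $\mathcal L_p$, $1\le p<\infty$, with constants whose product is at most a fixed $K>1$. This product is the amplification factor in the error estimate of Lin and Ruszczyński. With $L=\ln(1/\varepsilon)$, small $\varepsilon$, and $T\ge L$, the worst-case complexity is $(T/\varepsilon)^{\Theta(L/\ln L)}$. For convex mappings it is $T^{\Theta(L/\ln L)}$. If $\varepsilon\to0$ and $\ln T/L\to\infty$, the exponent of $T$ is $(1+o(1))L/\ln L$ for $p=1$ and $(2+o(1))L/\ln L$ for every $p>1$. The upper bounds come from particle methods whose sample size, at fixed accuracy, is polynomial in $T$ and independent of the dimension. The lower bounds exclude any method polynomial in both $T$ and $1/\varepsilon$, already for suitably scaled Average Value at Risk and mean–semideviation mappings.

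## 1. Introduction

Let a Markov system on a Polish space $\mathcal X$ start at a fixed state $x_0$ and move according to
$$X_{t+1}\sim Q_t(X_t),\qquad t=0,\dots,T-1. \tag{1}$$
Given Borel costs $c_t$ and transition risk mappings $\sigma_t$, its risk [15] is the number $v_0(x_0)$ defined by
$$v_T=c_T,\qquad v_t(x)=c_t(x)+\sigma_t\big(x,Q_t(x),v_{t+1}\big),\quad t=T-1,\dots,0. \tag{2}$$
If every $\sigma_t$ is the expectation and the total cost is bounded, $O(\varepsilon^{-2})$ simulated paths give $v_0(x_0)$ with accuracy $\varepsilon$ in any dimension. Averaging over paths no longer suffices when $\sigma_t$ is nonlinear in the measure.

Lin and Ruszczyński [11] replace the kernels by finitely supported ones that are close in the integrated transportation distance. In their estimate [11, Thm. 4.1], the kernel error at stage $t$ is amplified by $K_0\cdots K_{t-1}$, where $K_j$ is the Lipschitz constant of $\sigma_j$ in $\mathcal L_p$. Even when these products stay bounded, the number of representative points is exponential in the dimension. Nested sampling avoids the dimension but is exponential in $T$.

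Our purpose is to find the intrinsic cost of (2) when the products stay bounded. For bounded total costs and law invariant, translation equivariant mappings, both exponentials can be avoided at once. The sample size is then polynomial in $T$, with a degree of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. We prove that this order is optimal and identify its leading constant.

After the preliminaries, §3 states the main theorem. In §4 we show that a few corrections of the risk-neutral value suffice, however long the horizon. In §5 we implement each correction with particles. The lower bounds are proved in §6. One proof is deferred to the Appendix.

For methods that quantize the forward system, see [12, 13]. Sampling methods whose cost does not depend on the state space include the sparse trees of [10]. Multilevel Monte Carlo has been applied to two-stage risk estimation [7] and to repeatedly nested expectations [18, 16]. For $T$ Lipschitz nestings, [16] obtains $O(\varepsilon^{-2}\ln^{2T-2}(1/\varepsilon))$ scenarios. That bound does not require bounded amplification, but it is exponential in $T$.

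Polynomial bounds are known for nested expectations in which a pointwise nonlinearity enters each step with a small weight [1], and for classes of semilinear heat equations [9, 20]. Our lower bounds show that no such bound extends to (2). The logarithmic order of the complexity of discounted control was recently determined in [2]. There the difficulty comes from searching over actions, whereas (1) has none.

Several of our tools have earlier sources. Picard iteration in exponentially weighted norms comes from backward stochastic differential equations [5]. The Appendix uses multilevel differences as in [7] and randomized telescoping as in [14]. Simulating an oracle while rarely reading its hidden bit is an idea from query complexity; see [3]. Codes of large dual distance are used for query lower bounds in [4].

## 2. Preliminaries

Fix $p\in[1,\infty)$ and $K>1$, and put
$$r=\max(2,p),\qquad q=\frac r{r-1},\qquad \gamma=\begin{cases}1,&p=1,\\2,&p>1.\end{cases}$$
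The positive constants $c,C$ may change from line to line. They, and the meaning of "small $\varepsilon$", depend only on $p$ and $K$. Throughout, $L=\ln(1/\varepsilon)$.

### 2.1 Transition risk mappings

We make three assumptions.

**(B1)** $\sigma_t(x,\mu,v)=\rho_t(x,v(Y))$ with $Y\sim\mu$. Here $\rho_t$ is jointly Borel, and $\rho_t(x,\cdot)$ is a law invariant functional on $\mathcal L_p(0,1)$ with $\rho_t(x,0)=0$ and $\rho_t(x,Z+y)=\rho_t(x,Z)+y$ for $y\in\mathbb R$.

**(B2)** $|\rho_t(x,Z)-\rho_t(x,Z')|\le K_t\|Z-Z'\|_p$ for all $x,Z,Z'$, and $K_0\cdots K_{T-1}\le K$.

**(B3)** $\sum_{t=0}^T\sup_x|c_t(x)|\le1$.

The Lipschitz condition in (B2) is assumption (A2) of [11], required here for every measure. No continuity in the state is assumed. The stopping mapping of [11] is not translation equivariant and is not covered.

Translation equivariance forces $K_t\ge1$. Define
$$\lambda_t=K_t-1+1/T,\qquad \Lambda=\sum_{t<T}\lambda_t\in[1,K],\qquad D_t(x,Z)=\rho_t(x,Z)-\mathbb EZ,$$
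and the seminorm
$$|W|_t=\lambda_t^{1/2}\|W-\mathbb EW\|_2+\lambda_t^{1/q}\|W-\mathbb EW\|_r .$$

**Lemma 2.1.** *For bounded $Z,Z'$,*
$$|D_t(x,Z)-D_t(x,Z')|\le C|Z-Z'|_t\le C\lambda_t^{1/2}\|Z-Z'\|_r. \tag{3}$$
*If $p=1$, the left side is also at most $2\lambda_t\|Z-Z'\|_\infty$.*

*Proof.* Let $W=Z-Z'-\mathbb E(Z-Z')$. We may suppose $W\ne0$. For $y>0$, (B1) and (B2) give
$$D_t(x,Z)-D_t(x,Z')\le K_t\|W+y\|_p-y .$$
For $p=1$ and $y=\|W\|_\infty$, the right side equals $(K_t-1)y$. This proves the last assertion.

In general, take $y=|W|_t/\lambda_t$. Then $\|W/y\|_2^2\le\lambda_t$ and $\|W/y\|_r^r\le\lambda_t$. The inequality $|1+w|^r\le1+rw+C(w^2+|w|^r)$ yields $\|W+y\|_p\le y(1+C\lambda_t)$. Hence the right side is at most $C\lambda_ty=C|W|_t$. The roles of $Z$ and $Z'$ can be exchanged. The second inequality in (3) holds because $1/q\ge1/2$ and $\lambda_t\le K$. ∎

### 2.2 The sampling model

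A method knows $\mathcal X,x_0,T$, the mappings $\rho_t$, and the constants $K_t$. In one *call* it chooses any $(t,x)$ and receives either $c_t(x)$ or a fresh sample from $Q_t(x)$. It may be adaptive and randomized. Only calls are counted.

**Definition 2.2.** $N(T,\varepsilon)$ is the least worst-case number of calls with which a method returns $v_0(x_0)$ within $\varepsilon$, with probability at least $2/3$, for every system satisfying (B1)–(B3). The number $N^{\rm cvx}(T,\varepsilon)$ is defined in the same way for systems in which every $\rho_t(x,\cdot)$ is convex.

We use two classical inequalities. For martingale differences $\xi_s$, Rosenthal's inequality [8, Thm. 2.12] includes the bound
$$\mathbb E\Big(\sum_s\mathbb E[\xi_s^2\mid\mathcal F_{s-1}]\Big)^{r/2}+\sum_s\mathbb E|\xi_s|^r\le C\,\mathbb E\Big|\sum_s\xi_s\Big|^r. \tag{4}$$
For independent centered $\xi_s$, the von Bahr–Esseen inequality [19] states that
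$$\mathbb E\Big|\sum_s\xi_s\Big|^q\le2\sum_s\mathbb E|\xi_s|^q. \tag{5}$$

If $\|U\|_q\le B$, it follows from (5) that the average of $n$ copies of $U$ has $\mathcal L_q$ error at most $4Bn^{-1/r}$. For $h\le B$ and $\beta\le1/2$, a *median of such averages* therefore estimates $\mathbb EU$ within $h$, with probability $1-\beta$, from $C(B/h)^r\ln(1/\beta)$ copies. If $\|U\|_2\le B$, the exponent $r$ can be replaced by $2$.

## 3. The Complexity of Markov Risk Evaluation

**Theorem 3.1.** *Fix $p\in[1,\infty)$ and $K>1$.*

*(i) For small $\varepsilon$ and all $T\ge L$,*
$$c\,\frac{L}{\ln L}\ln\frac T\varepsilon\le\ln N(T,\varepsilon)\le C\,\frac{L}{\ln L}\ln\frac T\varepsilon,$$
$$c\,\frac{L}{\ln L}\ln T\le\ln N^{\rm cvx}(T,\varepsilon)\le C\,\frac{L}{\ln L}\ln T.$$

*(ii) If $\varepsilon\to0$ and $\ln T/L\to\infty$, both $N$ and $N^{\rm cvx}$ equal*
$$T^{(\gamma+o(1))L/\ln L}. \tag{6}$$

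*(iii) If $p\le2$, formula (6) holds for $N^{\rm cvx}$ as soon as $\varepsilon\to0$ and $\ln T/\ln L\to\infty$.*

The proof is completed at the end of §6. The upper bounds do not use monotonicity of the mappings, and all mappings in the lower bounds are monotone. The theorem is therefore unchanged if monotonicity is required.

**Example 3.2.** Fix $b>0$, and let every $\rho_t$ be
$$\mathrm{AVaR}_\alpha(Z)=\min_z\big\{z+\alpha^{-1}\mathbb E(Z-z)_+\big\},\qquad\alpha=1-b/T\ge1/2 .$$
Then (B2) holds with $p=1$, $K_t=1/\alpha$, and $K=e^{2b}$.

**Example 3.3.** Fix $b>0$, and let every $\rho_t$ be the mean–semideviation
$$\mathbb EZ+\varkappa\|(Z-\mathbb EZ)_+\|_2,\qquad\varkappa=b/\sqrt T\le1 .$$
A perturbation $W$ changes it by at most $|\mathbb EW|+\varkappa\|W-\mathbb EW\|_2\le\sqrt{1+\varkappa^2}\,\|W\|_2$. Thus (B2) holds with $p=2$ and $K=e^{b^2/2}$. This is the scaling used to pass to continuous time [17].

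Corollary 6.5 shows that each of these two fixed mappings already has the complexity (6), in the regime of part (iii).

**Remark 3.4.** The bound on the product in (B2) cannot simply be dropped. The $\mathrm{AVaR}_{1/2}$ of two equally likely values is their maximum. Evaluating it on a binary tree therefore includes detecting a single nonzero cost among $2^T$ leaves.

## 4. Approximate Risk Evaluation by Successive Corrections

Write $\mathbb E_{t,x}$ and $\|\cdot\|_{t,x}$ for the expectation and the $\mathcal L_r$ norm when (1) starts from $X_t=x$. For a sequence $f=(f_0,\dots,f_T)$ of bounded Borel functions, define
$$u^f_t(x)=\mathbb E_{t,x}\sum_{s=t}^Tf_s(X_s),\qquad [f]_i=\sup_{t\ge i,\;x}\Big\|\sum_{s=t}^T|f_s(X_s)|\Big\|_{t,x},$$
and
$$(\Phi f)_T=c_T,\qquad(\Phi f)_t(x)=c_t(x)+D_t\big(x,u^f_{t+1}(Y)\big),\quad Y\sim Q_t(x).$$
Let $f_T^*=c_T$ and $f^*_t(x)=c_t(x)+D_t(x,v_{t+1}(Y))$. By (2), $u^{f^*}=v$, and hence $\Phi f^*=f^*$.

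**Lemma 4.1.** *Let $g_s(x)=|u^f_{s+1}(Y)|_s$ with $Y\sim Q_s(x)$. For $t\le i\le j<T$,*
$$\Big\|\sum_{s=i}^jg_s(X_s)\Big\|_{t,x}\le C\Big(\sum_{s=i}^j\lambda_s\Big)^{1/2}[f]_{i+1},\qquad \mathbb E_{t,x}\sum_{s=t}^{T-1}\frac{g_s(X_s)^2}{\lambda_s}\le C[f]_0^2 .$$

*Proof.* From time $i$ on, the martingale of conditional expectations of $\sum_{s>i}f_s(X_s)$ has the increments $u^f_{s+1}(X_{s+1})-\mathbb E[u^f_{s+1}(X_{s+1})\mid X_s]$. Let $z_s$ and $y_s$ be their conditional $\mathcal L_2$ and $\mathcal L_r$ norms, so that $g_s(X_s)=\lambda_s^{1/2}z_s+\lambda_s^{1/q}y_s$.

By (4) and the Markov property, both $(\sum_{s\ge i}z_s^2)^{1/2}$ and $(\sum_{s\ge i}y_s^r)^{1/r}$ have $\mathcal L_r$ norm at most $C[f]_{i+1}$. Hölder's inequality in $s$, together with $1/q\ge1/2$ and $\Lambda\le K$, gives the first estimate. The second follows, with $i=t$, from
$$\sum_s\frac{g_s^2}{\lambda_s}\le2\sum_sz_s^2+2\sum_s\lambda_s^{1-2/r}y_s^2\le2\sum_sz_s^2+2\Lambda^{1-2/r}\Big(\sum_sy_s^r\Big)^{2/r}.\qquad∎$$

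**Theorem 4.2.** *There is a constant $C_0\ge1$, depending only on $p$ and $K$, with the following property. If $f^0=0$ and $[f^{j+1}-\Phi f^j]_0\le\delta\le1$ for all $j<k$, then $[f^k]_0\le C_0$ and*
$$|u_0^{f^k}(x_0)-v_0(x_0)|\le\big(C_0k^{-1/\gamma}\big)^k+C_0^k\delta. \tag{7}$$

*Proof.* For two sequences $f,f'$ and $t\le i\le j<T$, we have
$$\Big\|\sum_{s=i}^j|(\Phi f-\Phi f')_s(X_s)|\Big\|_{t,x}\le C\Big(\sum_{s=i}^j\lambda_s\Big)^{1/\gamma}[f-f']_{i+1}. \tag{8}$$
For $p>1$, this follows from (3) and Lemma 4.1. For $p=1$, it follows from the last assertion of Lemma 2.1 and the bound $|u_{s+1}^{f-f'}|\le[f-f']_{i+1}$.

For $\beta\ge1$, let $w_i=\exp(\beta\sum_{s<i}\lambda_s)$ and $\|f\|_{(\beta)}=\max_iw_i[f]_i$. Then
$$[f]_0\le\|f\|_{(\beta)}\le e^{\beta\Lambda}[f]_0.$$
Cut $\{t,\dots,T-1\}$ into consecutive intervals, closing each as soon as its sum of $\lambda_s$ exceeds $1/\beta$. The last interval may have a smaller sum. For an interval $\{i,\dots,j\}$, apply (8) separately to $\{i,\dots,j-1\}$ and to $\{j\}$. Its contribution is at most
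$$C\big(\beta^{-1/\gamma}+\lambda_j^{1/\gamma}e^{-\beta\lambda_j}\big)\frac{\|f-f'\|_{(\beta)}}{w_i}\le C\beta^{-1/\gamma}\frac{\|f-f'\|_{(\beta)}}{w_i}.$$
The weights at successive left endpoints grow at least by the factor $e$. Summing the geometric series, we obtain
$$\|\Phi f-\Phi f'\|_{(\beta)}\le C\beta^{-1/\gamma}\|f-f'\|_{(\beta)} .$$

Fix $\beta_0\ge1$ for which this modulus is at most $1/2$. Since $[\Phi0]_0\le1$, both $[f^k]_0$ and $[f^*]_0$ are at most $4e^{\beta_0\Lambda}$. For $\beta=\beta_0k$, the modulus is at most $k^{-1/\gamma}/2$. Therefore
$$[f^k-f^*]_0\le e^{\beta_0k\Lambda}\big(k^{-k/\gamma}[f^*]_0+2\delta\big),$$
which implies (7). ∎

In the next section, $k$ is the least positive integer with $(C_0k^{-1/\gamma})^k\le\varepsilon/4$. Thus
$$k=(\gamma+o(1))L/\ln L. \tag{9}$$
For small $\varepsilon$, errors $[f^{j+1}-\Phi f^j]_0\le\varepsilon^2$ then make the right side of (7) at most $\varepsilon/2$.

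## 5. Risk Evaluation by Particles

We construct randomized routines $U_t^j(x)$ with mean $u_t^{f^j}(x)$, starting from $U^j=0$ for $j=0$. Given $U^j$, we estimate $D_s(x,Z)$ for $Z=u_{s+1}^{f^j}(Y)$. To do so, we sample particles $Y\sim Q_s(x)$ and run independent copies of $U=U^j_{s+1}(Y)$, so that $Z=\mathbb E[U\mid Y]$. A *draw* is either a new particle or a new copy of $U$ at an existing particle.

If $\widehat D_s(x)$ is the resulting estimator, we define
$$f_T^{j+1}=c_T,\qquad f_s^{j+1}(x)=c_s(x)+\mathbb E\widehat D_s(x). \tag{10}$$
The functions $f^j$ appear only in the analysis and are never stored.

### 5.1 General mappings

One step is sensitive to events of probability about $1/T$, and also to fluctuations of size about $T^{-1/2}$. Resolving both on the same particles would cost $T^2$ draws. We use many roughly evaluated particles for the tails, and a few accurately evaluated ones for the center.

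**Lemma 5.1.** *Suppose $\mathbb E[U^2\mid Y]\le B^2$. Let $0<\delta\le1/2$, $\eta=\delta^r$, and $J=\lceil\log_2(T/\eta)\rceil$. There is an estimator using at most $CT\eta^{-4}J^3$ draws such that*
$$\|\widehat D_s(x)-D_s(x,Z)\|_2\le C\delta\big(|Z|_s+\lambda_sBJ\big).$$

*Proof.* Let $\zeta$ be the quantile function of $Z$, and write $\bar a=\min(a,1-a)$. For $i=1,\dots,J$, sample $n_i=\lceil CJ2^i\eta^{-2}\rceil$ particles. By medians of averages, estimate $Z$ at each of them within
$$h_i=\delta B\min\big(1,\sqrt{2^i/T}\big),$$
and clip the estimates to $[-B,B]$.

For $\bar a\in(2^{-i-1},2^{-i}]$, let $\hat\zeta(a)$ be the empirical $a$-quantile of the $i$th group of estimates. For $\bar a\le2^{-J-1}$, let $\hat\zeta(a)=0$. The estimator is $D_s(x,\hat\zeta)$, where $\hat\zeta$ is regarded as a random variable on $(0,1)$.

There are at most $C2^{4J}$ particles. Hence $CJ(B/h_i)^2$ draws per particle make all estimates accurate, outside an event of probability $4^{-J}$. As $2^i\le2T/\eta$ and $\delta^{-2}\le\eta^{-1}$, the number of draws is as stated.

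Represent the exact values in group $i$ as $\zeta(V)$, with independent uniform variables $V$. Let $H_i$ be the empirical distribution function of these variables. Apply Bernstein's inequality at $O(1/\eta)$ grid points and use monotonicity. Outside another event of probability $4^{-J}$, we get
$$|H_i(y)-y|\le\eta2^{-i-2}\qquad\text{for all }i\text{ and all }y\text{ with }\bar y\le2^{1-i}.$$
In band $i$, the empirical $a$-quantile of the $V$'s then lies within $\eta\bar a$ of $a$. Changing each value by at most $h_i$ changes each order statistic by at most $h_i$. Off the two exceptional events, therefore,
$$|\hat\zeta(a)-\zeta(a)|\le\omega(a)+h(a),\qquad\omega(a)=\zeta(a+\eta\bar a)-\zeta(a-\eta\bar a),$$
where $h=h_i$ on band $i$, and $h=B$ outside the bands.

Let $\ell\in\{2,r\}$. Band $i$ has measure $2^{-i}$, so
$$\|h\|_\ell^\ell\le J(\delta B)^\ell/T+B^\ell\eta/T\le(J+1)(\delta B)^\ell\lambda_s.$$
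The function $G=\operatorname{sign}(\zeta-\mathbb EZ)\,|\zeta-\mathbb EZ|^\ell$ is nondecreasing, and
$$\omega(a)^\ell\le2^{\ell-1}\big(G(a+\eta\bar a)-G(a-\eta\bar a)\big).$$
The maps $a\mapsto a\pm\eta\bar a$ are bijections of $(0,1)$ with slopes $1\pm\eta$. Composing $G$ with either changes its integral by at most $2\eta\int|G|$. Thus $\|\omega\|_\ell\le C\delta\|Z-\mathbb EZ\|_\ell$.

Substitution into (3) gives the required bound off the exceptional events. On them the error is at most $CB$. They contribute at most $CB2^{-J}\le CB\delta\lambda_s$ to its $\mathcal L_2$ norm. ∎

**Theorem 5.2.** *For small $\varepsilon$, $T\ge3$, and $k$ as in (9),*
$$\ln N(T,\varepsilon)\le k\,(\ln T+C\ln\ln T+CL).$$

*Proof.* Use Lemma 5.1 with $\delta=\varepsilon^3/\ln T$, so that $\delta J\le C\varepsilon^3L$. To run $U_t^{j+1}(x)$, simulate one path from $(t,x)$. Independently, choose $S\in\{0,\dots,T-1\}$ with probabilities $\lambda_s/\Lambda$. Return
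$$\sum_{s=t}^Tc_s(X_s)+\mathbf 1_{\{S\ge t\}}\frac\Lambda{\lambda_S}\widehat D_S(X_S).$$
By (10), its mean is $u_t^{f^{j+1}}(x)$.

We show by induction that all the routines have second moments at most a constant $B^2$, and that all the errors $[f^{j+1}-\Phi f^j]_0$ are at most $\varepsilon^2$. Suppose this holds up to the construction of $U^j$. Theorem 4.2 gives $[f^j]_0\le C_0$. Lemmas 2.1, 4.1, and 5.1 then yield
$$[f^{j+1}-\Phi f^j]_0\le C\delta(C_0+BJ),$$
$$\mathbb E\,U_t^{j+1}(x)^2\le2+2\Lambda\sum_{s=t}^{T-1}\frac{\mathbb E\widehat D_s(X_s)^2}{\lambda_s}\le C_1\big(1+C_0^2+(\delta BJ)^2\big),$$
with $C_1$ independent of $B$. Taking $B^2=C_1(2+C_0^2)$ and $\varepsilon$ small closes the induction.

Let $M_j$ be the largest expected number of calls made by a routine $U^j$. Then
$$M_{j+1}\le2T+1+CT\eta^{-4}J^3(M_j+1),$$
so $M_k\le(CT\eta^{-4}J^3)^k$.

The bias of $U_0^k(x_0)$ is at most $\varepsilon/2$. The average of $\lceil C\varepsilon^{-2}\rceil$ copies is therefore within $\varepsilon$ of $v_0(x_0)$ with probability at least $5/6$. Aborting at six times the bound on the expected number of calls loses at most a further $1/6$. Taking logarithms finishes the proof. ∎

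### 5.2 Convex mappings

In Theorem 5.2, every correction costs a power of $1/\varepsilon$. Convexity reduces this to a power of a logarithm.

**Lemma 5.3.** *Let $D:\mathcal L_r(0,1)\to\mathbb R$ be convex, law invariant, and Lipschitz with constant $\kappa$, and let $D(0)=0$. Suppose $\mathbb E[|U|^q\mid Y]\le B^q$. For every integer $J\ge1$ there is an estimator $\widehat D$, using at most $CJ^{r+4}$ draws in expectation, such that*
$$|\mathbb E\widehat D-D(Z)|\le C\kappa BJ2^{-J},\qquad\|\widehat D\|_q\le C\kappa BJ^2 .$$

This is proved in the Appendix.

**Theorem 5.4.** *For small $\varepsilon$, $T\ge3$, and $k$ as in (9),*
$$\ln N^{\rm cvx}(T,\varepsilon)\le k\Big(\frac r2\ln T+C\ln\ln\frac T\varepsilon\Big).$$

*Proof.* By (3), Lemma 5.3 applies to $D_s(x,\cdot)$ with $\kappa=C\lambda_s^{1/2}$. Take $J=\lceil\ln(T/\varepsilon)\rceil^2$, and let $\widehat D_s(x)$ be the average of $n=\lceil T^{r/2-1}\rceil$ copies of that estimator. The routine $U_t^{j+1}(x)$ simulates a path and returns
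$$\sum_{s=t}^Tc_s(X_s)+\sum_{s=t}^{T-1}\widehat D_s(X_s).$$

We claim that $\|U^j_t(x)\|_q\le B_j=(C_2J^2)^j$ for $j\le k$, with a suitable constant $C_2$. If this holds up to some $j<k$, then
$$[f^{j+1}-\Phi f^j]_0\le C\sqrt T\,(C_2J^2)^kJ2^{-J}\le\varepsilon^2$$
for small $\varepsilon$, because $k$, $L$, and $\ln T$ are all at most $\sqrt J$. Hence $[f^{j+1}]_0\le C_0$.

Given the path, the summands $\widehat D_s(X_s)$ are independent. By (5),
$$\|U_t^{j+1}(x)\|_q\le C_0+CJ^2B_j\,n^{-1/r}\Big(\sum_s\lambda_s^{q/2}\Big)^{1/q}.$$
The last factor is at most $\Lambda^{1/2}T^{1/q-1/2}\le\Lambda^{1/2}n^{1/r}$. This proves the claim.

One run of $U_0^k(x_0)$ makes at most $(CT^{r/2}J^{r+4})^k$ calls in expectation. We average $\lceil C(B_k/\varepsilon)^r\rceil$ runs and abort as before. Since $L\le Ck\ln L$, the stated bound follows. ∎

## 6. Lower Bounds

### 6.1 Composition of experiments

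An *experiment* consists of a hidden bit $\theta$ and a finite family of random *exit bits*, whose joint law depends on $\theta$. A query reveals one exit bit. In the $k$-fold composition, each exit bit is the hidden bit of an independent copy of the experiment, down to depth $k$. Only the bits at the bottom can be queried.

**Definition 6.1.** An experiment has *leakage at most $\chi$* if there is a randomized procedure, allowed to read $\theta$ at any time, with the following two properties. For each $\theta$ and every adaptive querying strategy, its answers have the law prescribed by the experiment. The probability that it ever reads $\theta$ is at most $\chi$ times the expected number of queries.

**Lemma 6.2.** *Suppose the leakage is at most $\chi$. If a method makes at most $M$ queries to the $k$-fold composition, and finds the top bit with probability at least $3/5$ for both its values, then $M\ge\chi^{-k}/5$.*

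*Proof.* Replace the bottom copies, one at a time, by independent instances of the procedure. Consider one copy. Condition on the hidden bits of all bottom copies, and on the randomness of the method and of the other copies. The queries to the chosen copy then form an adaptive strategy. Thus each replacement preserves the law of the output, and the bound in Definition 6.1 applies to each copy.

Summing over the copies, we obtain a method for the $(k-1)$-fold composition whose expected number of queries is at most $\chi$ times the previous one. After $k$ such steps, the method reads the top bit with probability at most $\chi^kM$. Until it does, its behavior does not depend on that bit. Hence $3/5-2/5\le\chi^kM$. ∎

### 6.2 The dependence on the horizon

We hide a bit in the timing of rare jumps. Let $m$ be even, $a\in(0,1/2]$, and $\alpha=1-a$. Put
$$d(-1)=0,\qquad d(0)=a,\qquad d(1)=1-\alpha^2 .$$
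Consider a complete tree of depth $m$ with any finite branching. The root is alive, and all descendants of a dead node are dead. Each living node $w$ of even depth less than $m$ carries a sign $s_w$. The signs are zero if $\theta=1$, and independent and uniform on $\{-1,1\}$ if $\theta=0$.

Given the signs, the children of such a node $w$ die independently with probability $d(s_w)$. The children of its living children die independently with probability $d(-s_w)$. The exit bits indicate which leaves are alive. For both values of $\theta$, a single path survives each pair of steps with probability $\alpha^2$.

**Lemma 6.3.** *This experiment has leakage at most $4a$.*

*Proof.* The procedure will generate the status of every node on every queried path. Repeated queries are answered from memory. Let $\tau$ be the record after $j$ distinct queries, and let $P_\theta(\tau)$ be the probability of these statuses in the experiment.

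A *death* is a dead node with a living parent. Call $\tau$ *regular* if every living node of even depth has at most one death among its recorded children and grandchildren. We claim that
$$P_0(\tau)\ge\alpha^{2j}P_1(\tau)\qquad\text{for regular }\tau. \tag{11}$$

Both probabilities factor over the recorded living nodes $w$ of even depth less than $m$. If $w$ has $A$ recorded living children and $B$ recorded living grandchildren, its factors are as follows.

| Death | Factor in $P_1$ | Factor in $P_0$ | Lower bound on the ratio |
|---|---|---|---|
| none | $\alpha^{A+B}$ | $\frac12(\alpha^{2A}+\alpha^{2B})$ | $1$ |
| a child | $a\alpha^{A+B}$ | $\frac12(1-\alpha^2)\alpha^{2A}$ | $\alpha$ |
| a grandchild | $a\alpha^{A+B}$ | $\frac12(1-\alpha^2)\alpha^{2B}$ | $\alpha^{B+1-A}$ |

We used $(1-\alpha^2)/2\ge a\alpha$. In the second row we also used $B\ge A$, which holds because every recorded path reaches a leaf.

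There are at most $j$ deaths, so the second row occurs at most $j$ times. In the third row, $B+1-A$ is the sum, over the recorded children of $w$, of their recorded out-degree minus one. The sum of out-degree minus one over all inner nodes of the record is $j-1$. This proves (11).

Define $F(\tau)=\alpha^{2j}P_1(\tau)\mathbf 1_{\{\tau\text{ regular}\}}$, so that $F\le P_\theta$ for both values of $\theta$. On a new query, the procedure extends $\tau$ to $\tau'$ as follows.

- If $\theta$ is unread, it proposes $\tau'$ with probability $P_1(\tau')/P_1(\tau)$. A regular proposal is accepted with probability $\alpha^2$. In all other cases the proposal is discarded and $\theta$ is read.
- If $\theta$ has been read, now or earlier, it chooses $\tau'$ with probability proportional to $P_\theta(\tau')-F(\tau')$.

Fix a deterministic strategy. By induction, a record $\tau$ compatible with it occurs with probability $P_\theta(\tau)$, and occurs with $\theta$ unread with probability $F(\tau)$. Indeed, accepted proposals place the mass $F(\tau')$ on $\tau'$. The mass remaining at $\tau$ is $\sum_{\tau'}(P_\theta-F)(\tau')$, and the second rule distributes it correctly.

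An extension of a regular record can be irregular only if one of its first two new nodes is a death. Under $P_1$ this has probability at most $2a$. Each query therefore causes $\theta$ to be read with conditional probability at most $2a+1-\alpha^2\le4a$. ∎

Along one path, the $k$-fold composition is a Markov chain with four *hidden states*: dead, or alive with sign $-1$, $0$, or $1$. A living node of odd depth keeps the sign of its parent. At the times $0,m,\dots,km$ the chain restarts, in state $0$ if the current bit is $1$, and uniformly in $\{-1,1\}$ otherwise. We charge the cost $1$ if the state at time $km$ is $0$, and no other cost.

Use the same mapping at each step:
$$\rho=(1-\varkappa)\mathbb E+\varkappa\,\mathrm{AVaR}_\alpha,\qquad0<\varkappa\le1. \tag{12}$$
Let $\psi(d)$ be its value on a $\{0,1\}$ variable that vanishes with probability $d$. Then
$$\psi(0)=1,\qquad\psi(a)=\alpha+\varkappa a,\qquad\psi(1-\alpha^2)=\alpha\psi(a).$$
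Suppose the bits $0$ and $1$ have the values $V$ and $V+G$ at the end of a block, with $G>0$. By positive homogeneity and translation equivariance, their values at its start are $V+G\psi(1-\alpha^2)^{m/2}$ and $V+G\psi(a)^m$, whatever the signs. The two possible values of $v_0$ thus differ by $g^k$, where
$$g=\psi(a)^{m/2}\big(\psi(a)^{m/2}-\alpha^{m/2}\big)\ge\tfrac12\alpha^m\varkappa am. \tag{13}$$

**Theorem 6.4.** *Let $\varepsilon$ be small, $T\ge L^2$, and $n\ge2$. There is a family of systems on $\mathcal X=\{0,1\}^n$, satisfying (B1)–(B3) with coherent mappings, on which every method with accuracy $\varepsilon$ and success probability $2/3$ needs at least*
$$\min\Big\{\frac15\Big(\frac T{4L}\Big)^{k},\ \frac{2^{n/2}}{11}\Big\}$$
*calls. Here $k=(\gamma+o(1))L/\ln L$ does not depend on $T$ or $n$.*

*Proof.* Take $m=2\lfloor T/(2k)\rfloor$, $a=1/m$, and $\varkappa=\varkappa_0k^{-1/\gamma}$ in (12), with $k$ and $\varkappa_0$ chosen below. After time $km$ the state stays fixed and the mapping is the expectation.

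The functional (12) is the maximum of $\mathbb E[(1+\varphi)Z]$ over all $\varphi$ with $\mathbb E\varphi=0$ and $-\varkappa\le\varphi\le\varkappa a/\alpha$. Such $\varphi$ satisfy $\varphi\le2\varkappa/m$, $|\varphi|\le1$, and $\mathbb E\varphi^2\le2\varkappa^2/m$. The norm of $1+\varphi$ in the dual of $\mathcal L_p$ is therefore at most $1+C\varkappa^\gamma/m$; for $p>1$ this follows from Taylor's formula. Hence $\prod_tK_t\le\exp(C\varkappa^\gamma k)\le K$ for a small constant $\varkappa_0$.

By (13), $g\ge\varkappa/8$. Let $k$ be the largest integer with $(\varkappa_0k^{-1/\gamma}/8)^k>2\varepsilon$. It has the stated size, and $m\ge T/L$. An $\varepsilon$-accurate value now determines the top bit.

We next conceal the hidden states. For $0<t<km$, choose independent uniformly random maps $\pi_t$ from $\mathcal X$ onto the four hidden states, with fibers of equal size $R=2^{n-2}$. Let $\pi_{km}$ be a fixed such map, and let $\pi_0$ be constant and equal to the initial hidden state. The kernel $Q_t(x)$ draws a hidden successor of $\pi_t(x)$, and then a uniform point of its fiber under $\pi_{t+1}$. The value at $(t,x)$ is exactly the value of $\pi_t(x)$ in the hidden chain.

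Consider a method making at most $M$ calls. The costs and the kernels from time $km$ on are known. We emulate the other calls on the composed experiment with branching $M$. Every pair $(t,x)$ seen so far is attached either to a node of the tree or to an explicit hidden state. All pairs $(0,x)$ are attached to the root. A call at $(t,x)$ is answered in three steps.

1. If $(t,x)$ is new, attach to it a uniform explicit hidden state.
2. Create a successor: an unused child of its node, or a sampled successor of its explicit state.
3. If $t+1<km$, return a uniform point not yet seen at time $t+1$, and attach the successor to it. If $t+1=km$, return a uniform point of the successor's fiber. For a leaf, this takes one query and, if the bit is $0$, a fresh random sign.

At most $M$ points have been seen at any time $0<t<km$. Condition on these points and their hidden states. In the true system, the hidden state of a new point is within $M/R$ of uniform in total variation. The returned point has been seen before with probability at most $M/R$; otherwise it is uniform among the unseen points. The two interactions can thus be coupled to agree with probability at least $1-2M^2/R$.

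If $M\le2^{n/2}/11$, the coupling fails with probability at most $1/15$. The emulation then finds the top bit with probability at least $3/5$. Lemmas 6.2 and 6.3 give $M\ge(4a)^{-k}/5\ge\frac15(T/(4L))^k$. ∎

**Corollary 6.5.** *Fix $b>0$, and let $\varepsilon\to0$ with $\ln T/\ln L\to\infty$. Over all kernels and all costs satisfying (B3), the complexity is $T^{(1+o(1))L/\ln L}$ for Example 3.2, and $T^{(2+o(1))L/\ln L}$ for Example 3.3.*

*Proof.* Theorem 5.4 gives the upper bounds. For the lower bounds, we keep $m=2\lfloor T/(2k)\rfloor$ and take $n$ large. The preceding proof shows that $(4a)^{-k}/5$ calls are needed whenever the two values of $v_0$ differ by more than $2\varepsilon$. The mapping used after time $km$ is irrelevant, because the transitions are then deterministic.

For Example 3.2, take $a=b/T$ and $\varkappa=1$. Then (13) gives $g\ge c/k$, which permits $k=(1+o(1))L/\ln L$.

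For Example 3.3, take $a=1/m$, and let the exit bits indicate the dead leaves. This does not affect the leakage. A variable equal to $V$ with probability $d$, and to $V-G<V$ otherwise, has risk $V-G(1-d)(1-\varkappa\sqrt d)$. Put $y=\varkappa/\sqrt m$, so that $b/\sqrt{2k}\le my\le b/\sqrt k$. For large $k$ we have $my\le1/8$, and hence $(1-\sqrt2\,y)-(1-y)^2\ge y/2$. Each block multiplies the gap by at least
$$\alpha^m\big[(1-\sqrt2\,y)^{m/2}-(1-y)^m\big]\ge my/32\ge c/\sqrt k .$$
This permits $k=(2+o(1))L/\ln L$. ∎

**Remark 6.6.** In the maximum norm on $\{0,1\}^n$, the costs in Theorem 6.4 are $1$-Lipschitz, and the kernels are $1$-Lipschitz in the Wasserstein distance $W_p$. These systems therefore meet the Lipschitz conditions of [11, §4]. For small $\varepsilon$ and $T\ge L^2$, they require $2^{n/2}/11$ calls whenever $2\le n\le c(L/\ln L)\ln T$. Up to that dimension, exponential growth is unavoidable for every method. By Theorem 5.4, increasing the dimension further raises the logarithm of the complexity by at most a constant factor.

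### 6.3 The dependence on accuracy without convexity

**Theorem 6.7.** *For small $\varepsilon$ and $T\ge L$, we have $\ln N(T,\varepsilon)\ge cL^2/\ln L$.*

*Proof.* Let $R=2\lceil\varepsilon^{-1/2}\rceil$. A Hamming ball of radius $R/10$ in $\mathbb F_2^R$ has at most $2^{0.47R}$ points. By a union bound over a random subspace, some subspace of dimension $R/2$ contains no nonzero vector of weight at most $R/10$. Let $\mathcal C$ be its dual. Any $\lfloor R/10\rfloor$ coordinates of a uniform element of $\mathcal C$ are then independent and uniform. Since $|\mathcal C|\,2^{0.47R}<2^R$, some vector $y$ lies at a distance $d_*>R/10$ from $\mathcal C$.

In the experiment, $b$ is uniform on $\mathcal C+\theta y$, and the $2R$ exit bits are $\bar b=(b_1,\dots,b_R,1-b_1,\dots,1-b_R)$. The first $\lfloor R/10\rfloor$ queries can be answered without reading $\theta$. The leakage is thus at most $10/R$.

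Put $k=\lfloor L/(3\ln L)\rfloor$, $\lambda=(\ln K)/k$, and $\delta=1/(5Rk)$. For $t\le k$, the state is a word of length $t$ over $\{1,\dots,2R\}$, and each transition appends a uniform letter. Each word $x$ carries a bit $\theta(x)$ of the $k$-fold composition. For $1\le t\le k$, the cost is $2\delta$ times the last letter. At time $k$ we add $\delta\theta(x)$. Afterwards the state stays fixed, the costs vanish, and the mapping is the expectation. Then (B3) holds.

Let $g_t=\delta(\lambda d_*/R)^{k-t}$. Let $Z_t^b$ be uniform on the points $2\delta i+g_{t+1}\bar b_i$, $i=1,\dots,2R$. For $t<k$, define
$$\Delta_t(Z)=\inf_{b\in\mathcal C,\;z\in\mathbb R}W_1\big(\operatorname{law}Z,\operatorname{law}(Z_t^b+z)\big),\qquad\rho_t(Z)=\mathbb EZ+\lambda\big(\Delta_t(Z)-\Delta_t(0)\big).$$
The functional $\Delta_t$ is shift invariant and $1$-Lipschitz in $\mathcal L_1$. Hence (B1) and (B2) hold with $K_t=1+\lambda$. Also, $\rho_t$ is monotone, because $\lambda\le1$ for small $\varepsilon$.

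The mean of $Z_t^b$ does not depend on $b$, and its atoms are ordered by $i$. The $W_1$ distance between the laws of $Z_t^b$ and $Z_t^{b'}+z$ is therefore
$$\frac1{2R}\sum_{i=1}^{2R}\big|g_{t+1}(\bar b_i-\bar b'_i)-z\big| .$$
This is convex and even in $z$, so it is smallest at $z=0$. It follows that $\Delta_t(Z_t^b)=\theta g_{t+1}d_*/R$ for $b\in\mathcal C+\theta y$. By backward induction, $v_t(x)$ is the sum of the cost of the last letter, a constant depending only on $t$, and $g_t\theta(x)$.

The two values at the root differ by $g_0\ge\delta(\lambda/10)^k=\varepsilon^{5/6+o(1)}>2\varepsilon$. Each call reveals at most one bottom bit. Lemma 6.2 gives $N\ge(R/10)^k/5$. ∎

*Proof of Theorem 3.1.* Theorems 5.2 and 5.4, together with (9), give all the upper bounds. In part (ii) we use $N^{\rm cvx}\le N$, and in part (iii) we use $r=2$.

Theorem 6.4, with $n$ large, gives the lower bounds in (ii) and (iii). It also gives the lower bound on $N^{\rm cvx}$ in (i) when $T\ge L^2$. For $L\le T\le L^2$, that bound follows from the classical requirement of $c\varepsilon^{-2}$ samples for estimating a Bernoulli mean. Combining it with Theorem 6.7 gives the lower bound on $N$ in (i). ∎

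## Appendix A. Proof of Lemma 5.3

Replacing $U$ by $U/B$ and $D$ by $D(B\,\cdot)/B$, we may suppose $B=1$. Fix $i\ge1$, and let $\eta=2^{-i}$ and $\mathcal G=\eta\mathbb Z\cap[-1,1]$. For a law $\nu$ on $\mathcal G$ with quantile function $\zeta_\nu$, write
$$\pi_\nu(z)=\int(y-z)_+\,\nu(dy),\qquad S_\nu(z)=\nu((z,\infty)),$$
$$G_\nu(a)=\int_{1-a}^1\zeta_\nu=\min_z\{az+\pi_\nu(z)\},\qquad 0<a\le1.$$

**Step 1: a stability estimate.** Suppose two laws $\nu,\nu'$ on $\mathcal G$ satisfy
$$|\pi_\nu(z)-\pi_{\nu'}(z)|\le3\eta\big(S_\nu(z)^{1/q}+S_{\nu'}(z)^{1/q}\big),\qquad z\in\mathcal G, \tag{14}$$
and that their reflections about zero do as well. We show that
$$|D(\zeta_\nu)-D(\zeta_{\nu'})|\le C\kappa i\eta. \tag{15}$$

Between grid points, the functions $\pi$ are affine and the nonincreasing functions $S$ are constant. Hence (14) holds for all $z\ge-1$. Choose a quantile $z_a\in[-1,1]$ of $\nu'$ with $S_{\nu'}(z_a)\le a$ and $G_{\nu'}(a)=az_a+\pi_{\nu'}(z_a)$. The nonincreasing function
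$$F(z)=\pi_\nu(z)-\pi_{\nu'}(z_a)-3\eta a^{1/q}$$
satisfies $F\le3\eta(-F')^{1/q}$ almost everywhere on $[z_a,\infty)$. As long as $F>0$, this gives $(F^{1-q})'\ge(q-1)(3\eta)^{-q}$.

With $h=3\eta a^{1/q-1}/(q-1)$, integration yields $F(z_a+h)\le3\eta a^{1/q}$. Using $z_a+h$ in the minimum defining $G_\nu(a)$, and then exchanging the two laws, we obtain
$$|G_\nu(a)-G_{\nu'}(a)|\le\min\big(C\eta a^{1/q},\,2a\big). \tag{16}$$
The bound $2a$ holds because both laws are supported in $[-1,1]$.

Let $\varphi$ be a subgradient of $D$ at $\zeta_\nu$, so that $\|\varphi\|_q\le\kappa$. The conjugate of a law invariant functional is law invariant; see [6, §4.5]. By the Hardy–Littlewood inequality, the nondecreasing rearrangement of $\varphi$ is then also a subgradient at $\zeta_\nu$. We may therefore take $\varphi$ nondecreasing.

For $y>0$, the set $\{\varphi>y\}$ is an upper interval of length at most $\min(1,(\kappa/y)^q)$. Integrate (16) over these level sets. With $y_0=\kappa\eta^{-1/(q-1)}$, we get
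$$\int_0^1\varphi_+(\zeta_\nu-\zeta_{\nu'})\le C\eta\kappa+C\eta\int_\kappa^{y_0}\frac\kappa y\,dy+2\int_{y_0}^\infty\Big(\frac\kappa y\Big)^qdy\le C\kappa i\eta .$$
The reflected laws give the same bound for the negative part of $\varphi$. The subgradient inequality and symmetry prove (15).

**Step 2: estimating the law.** Let $Z^\circ$ be $Z$ rounded to the nearest point of $\mathcal G$, and let $\nu^\circ$ be its law. For $0\le j\le i$, a median of averages, shifted down by $2^{-j}$, gives at any particle an estimate $Z_j$ with
$$Z^\circ-2^{1-j}\le Z_j\le Z^\circ. \tag{17}$$
With $Ci2^{rj}$ draws, the failure probability is at most $2^{-C'i}$, where the constant $C'$ can be made as large as needed. Put $Z_{-1}=-1$, which also satisfies (17). For the moment, analyze the idealized estimates obtained by projecting each $Z_j$ onto the interval in (17).

For $z\in\mathcal G$, estimate $\pi_{\nu^\circ}(z)$ by the sum over $j=0,\dots,i$ of the averages of
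$$(Z_j-z)_+-(Z_{j-1}-z)_+$$
over $n_j=\lceil Ci^r2^{r(i-j)}\rceil$ independent particles. The means telescope, so the bias is at most $2\eta S_{\nu^\circ}(z)$.

Because the estimates lie below $Z^\circ$, each difference is bounded in absolute value by $2^{2-j}\mathbf 1_{\{Z^\circ>z\}}$. By (5), the centered sum has $\mathcal L_q$ norm at most
$$C\sum_{j=0}^in_j^{-1/r}2^{-j}S_{\nu^\circ}(z)^{1/q}\le\tfrac14\eta S_{\nu^\circ}(z)^{1/q},$$
provided the constant in $n_j$ is large. By Markov's inequality, the total error is at most $3\eta S_{\nu^\circ}(z)^{1/q}$ with probability at least $3/4$.

Let $\hat\pi$ be the pointwise median of $Ci$ independent repetitions. With probability at least $1-\eta^2$, the law $\nu=\nu^\circ$ satisfies
$$|\hat\pi(z)-\pi_\nu(z)|\le3\eta S_\nu(z)^{1/q}\qquad\text{for all }z\in\mathcal G. \tag{18}$$
Repeat the construction for $-Z^\circ$. Altogether we use at most $Ci^{r+1}2^{ri}$ particles and $Ci^{r+3}2^{ri}$ draws. For large $C'$, the actual and idealized estimates all coincide with probability at least $1-\eta^2$.

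Choose the lexicographically first law $\nu$ on $\mathcal G$ satisfying (18) and its reflected counterpart, and set $D^{(i)}=D(\zeta_\nu)$. If there is none, set $D^{(i)}=0$. With probability at least $1-3\eta^2$, Step 1 applies to $\nu$ and $\nu^\circ$. The error never exceeds $2\kappa$, and $q\le2$. Hence
$$\|D^{(i)}-D(Z)\|_q\le C\kappa i2^{-i}.$$

**Step 3: randomization.** Put $D^{(0)}=0$. Let $I_1,\dots,I_J$ be independent Bernoulli variables with means $2^{-ri}$, independent of the estimators. Define
$$\widehat D=\sum_{i=1}^J2^{ri}I_i\big(D^{(i)}-D^{(i-1)}\big),$$
where a difference is computed only when $I_i=1$.

Then $\mathbb E\widehat D=\mathbb ED^{(J)}$, which gives the bound on the bias. Since $r(1-1/q)=1$, the $i$th term has $\mathcal L_q$ norm at most $C\kappa i$. Thus $\|\widehat D\|_q\le C\kappa J^2$. The expected number of draws is at most $\sum_{i\le J}Ci^{r+3}\le CJ^{r+4}$. ∎
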